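# A SIMPLE ALGORITHM FOR THE MAX-CUT PROBLEM WITH POSITIVE WEIGHTS ON GRAPHS WITHOUT LONG ODD CYCLES

Claude

*Autonomous unpublished manuscript*

Let $\mathcal G(K)$ consist of the graphs in which every odd cycle has at most $2K+1$ edges. Grötschel and Nemhauser proved that, for fixed $K\ge 2$, a maximum weight cut of an $n$-node graph in $\mathcal G(K)$ with positive edge weights can be found in $O(n^{4K})$ time. We give a short, self-contained proof of their theorem. It applies to every $K\ge1$ and yields $O(16^K(n+m))$ unit-cost steps for graphs with $m$ edges. The proof rests on the observation that an edge spanning $4K$ or more levels of a depth-first search forest lies on no odd cycle and can be ignored. It uses neither blocks nor any theorem on connectivity.

*Key words:* Max-Cut Problem, Odd Cycles, Depth-First Search, Variable Elimination.

## 1. Introduction

Throughout, $G=[V,E]$ is a finite undirected graph with $n\ge2$ nodes and $m$ edges. Parallel edges are allowed and loops are not. Each edge $e$ has a *weight* $c_e>0$, and $c(F)$ denotes the total weight of $F\subseteq E$. For $W\subseteq V$ we write $\delta(W)$ for the set of edges having exactly one end in $W$. If $\emptyset\ne W\ne V$, this set is a *cut*. The *max-cut problem* asks for a cut of largest weight. In time bounds, an addition or comparison of weights and an operation on a table index each count as one step.

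The problem is NP-hard in general [5]. Polynomial algorithms exist for planar graphs, cf. Hadlock [9], and for weakly bipartite graphs, cf. Grötschel and Pulleyblank [8].

Let $\mathcal G(K)$ be the class of graphs with no odd cycle of length greater than $2K+1$. Hsu, Ikura and Nemhauser [11] solved the weighted independent set problem on this class in polynomial time for fixed $K$. Grötschel and Nemhauser [7, Theorem (6.13)] then obtained an $O(n^{4K})$ algorithm for the max-cut problem, $K\ge2$. Their recursion splits a graph into blocks and shrinks or separates its longest cycles, and it depends on theorems about how longest cycles intersect. Panolan and Rai [13] later observed that the exponent of $n$ can be made independent of $K$. Gollin and Wiederrecht [6] and Jaffke, Morelle, Sau and Thilikos [12] treat much larger classes with heavier tools.

The simplest earlier proof we know of is assembled from standard results in four stages.

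(a) Decompose the graph into blocks, set the bipartite blocks aside, and show how cuts of the blocks are fitted together [7, Section 2].

(b) Prove the bound of Voss [15] that a nonbipartite block in $\mathcal G(K)$ has no cycle longer than $4K$. For this, one links an odd cycle to a given even cycle by Menger's theorem and then counts parities, cf. [6, Lemma 4.1].

(c) Obtain a tree decomposition of small width for each such block by depth-first search, cf. Fellows and Langston [4], Bodlaender [2] and Birmelé [1].

(d) Apply dynamic programming to these decompositions.

This route already gives linear time for fixed $K$, so we claim no novelty for the running time. (We have not had access to the text of [13], and our comparison is with the argument just outlined.)

Our contribution is to dispense with stage (a) and with the connectivity argument in stage (b). The max-cut problem amounts to meeting all odd cycles with a lightest set of edges, as in [9], so an edge that lies on no odd cycle is irrelevant. We run depth-first search on the whole graph and ignore every edge that closes a cycle longer than $4K$ with the search forest. An odd cycle through such an edge would automatically share two nodes with the long cycle. No linking paths are therefore needed, and the parity count alone gives a contradiction. Since the graph is never taken apart, nothing has to be fitted together afterwards.

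The remaining ingredients are known, and we prove them in the form needed. Section 2 contains the parity count from (b). Section 3 does the work of (c) and (d) in one induction. It applies the variable elimination of Hammer and Rudeanu [10], see also Crama, Hansen and Jaumard [3], to the sets of nearest ancestors used in [1, 2, 4]. Section 4 gives the algorithm. We take for granted only the basic properties of depth-first search and the fact that a graph without odd cycles can be 2-colored in linear time.

## 2. Cycles that meet an odd cycle

Paths and cycles have no repeated nodes, and $|P|$ denotes the number of edges of $P$. The following lemma is the only place where the bound on odd cycles is used.

**(2.1) Lemma.** *Let $K\ge1$ and $G\in\mathcal G(K)$. If a cycle $D$ of $G$ shares at least two nodes with an odd cycle $C$, then $|D|\le4K$.*

**Proof.** If $D$ is odd, then $|D|\le 2K+1\le4K$. So let $D$ be even, and color its nodes alternately with two colors. Call a path with both ends on $D$ *regular* if it has even length and ends of equal color, or odd length and ends of different colors. Every path contained in $D$ is regular.

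The common nodes of $C$ and $D$ divide $C$ into paths, each with two distinct ends on $D$ and no internal node on $D$. As we go once around $C$, the color of the common nodes changes an even number of times. Since $|C|$ is odd, one of these paths, say $R$, is not regular.

The ends of $R$ divide $D$ into two regular paths $P$ and $Q$. Both differ from $R$ in parity and meet it only in its ends. Hence $P\cup R$ and $Q\cup R$ are odd cycles, and

$$|D|+2\le |D|+2|R|=|P\cup R|+|Q\cup R|\le 2(2K+1).\qquad\square$$

## 3. Eliminating the nodes of a rooted forest

Let $T$ be a rooted forest on $V$ and let $h\ge1$ be an integer. For $v\in V$, let $A(v)$ consist of the first $h$ nodes on the path from $v$ to its root, beginning with $v$ itself, or of all nodes of this path if there are fewer than $h$. We attach a variable $x_v\in\{0,1\}$ to each node. A function of the variables $x_u$, $u\in A(v)$, is stored as a table with at most $2^h$ entries, whose index lists the values of the variables in the order of the path.

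**(3.1) Lemma.** *Suppose that for each $v\in V$ we are given the table of a real function $f_v$ of the variables $x_u$, $u\in A(v)$. Then a vector $x\in\{0,1\}^V$ minimizing $\sum_{v\in V}f_v(x)$ can be found in $O(2^hn)$ time.*

**Proof.** We use induction on the number of nodes, the empty forest being trivial. Take a node $v$ without children. The variable $x_v$ occurs in $f_v$ only. Put

$$g:=\min_{x_v\in\{0,1\}}f_v .$$

If $v$ has a parent $p$, then $g$ depends only on the variables of $A(v)\setminus\{v\}\subseteq A(p)$, and we replace $f_p$ by $f_p+g$. If $v$ is a root, then $g$ is a constant, and we discard it. Now remove $v$ and $f_v$.

What remains is a problem of the same form on $T-v$. Apart from a discarded constant, its objective is the minimum of the old objective over $x_v$. So we solve it by induction and then choose $x_v$ to minimize $f_v$. The nodes can be taken in postorder, and each costs $O(2^h)$ steps. $\square$

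## 4. The algorithm

The input is a graph $G\in\mathcal G(K)$ with positive edge weights, together with the integer $K\ge1$. The graph need not be connected. We assume $E\neq\emptyset$, since otherwise every cut is optimal.

**(4.1)** Construct a depth-first search forest $T$ of $G$, and define the sets $A(v)$ with $h:=4K$. Every edge of $G$ joins a node $v$ to a proper ancestor $u$ of $v$ in $T$, cf. Tarjan [14]. Call the edge *short* if $u\in A(v)$, and *long* otherwise.

**(4.2)** For $x\in\{0,1\}^V$, let $F(x)$ be the set of short edges $uv$ with $x_u=x_v$. Let $f_v(x)$ be the total weight of the edges of $F(x)$ that join $v$ to its ancestors. Then $f_v$ depends only on the variables of $A(v)$, and $c(F(x))=\sum_v f_v(x)$. Tabulate the functions $f_v$, and use Lemma (3.1) to find a vector $x^*$ minimizing $c(F(x))$. Set $F:=F(x^*)$.

**(4.3)** Find a 2-coloring of the graph $G-F=[V,E\setminus F]$, let $W$ be one color class, and output $\delta(W)$. $\square$

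We first show that step (4.3) can be carried out. A long edge, together with the path of $T$ between its ends, forms a cycle $D$ of length at least $4K+1$. An odd cycle through this edge would share both ends of the edge with $D$, contrary to Lemma (2.1). Thus every odd cycle of $G$ consists of short edges. The values of $x^*$ cannot alternate around an odd cycle, so every odd cycle contains an edge of $F$. Hence $G-F$ is bipartite.

Next we show that the output is optimal. Let $\delta(U)$ be any cut of $G$, and let $y$ be the incidence vector of $U$. The sets $\delta(U)$ and $F(y)$ are disjoint, $x^*$ is a minimizer, and $E\setminus F\subseteq\delta(W)$. As the weights are positive, these three facts give

$$c(\delta(U))\le c(E)-c(F(y))\le c(E)-c(F)\le c(\delta(W)).\tag{4.4}$$

Some cut has positive weight, so (4.4) also shows that $\emptyset\ne W\ne V$. Therefore $\delta(W)$ is a maximum weight cut.

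It remains to count the steps. Steps (4.1) and (4.3) take $O(n+m)$ time. In (4.2) there are $n$ tables with at most $16^K$ entries each, and every short edge contributes to one table. By Lemma (3.1), the total time is $O(16^K(n+m))$. Every table entry is at all times the weight of a set of edges, so the numbers never exceed $c(E)$.

A bound in terms of $n$ alone presupposes that parallel edges are merged, and their weights added, as the input is read. This takes linear time and preserves both the weights of cuts and membership in $\mathcal G(K)$. Afterwards $n+m\le n^2$, and $16^Kn^2\le4n^{4K}$ because $n\ge2$. We have proved the following result, which contains Theorem (6.13) of [7].

**(4.5) Theorem.** *Let $K\ge1$. For every graph $G\in\mathcal G(K)$ with $n$ nodes, $m$ edges and positive edge weights, steps (4.1)–(4.3) find a maximum weight cut in $O(16^K(n+m))$ time. In particular, once parallel edges have been merged, they take $O(n^{4K})$ time.* $\square$

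## 5. Conclusions

The algorithm needs no preliminary test for membership in $\mathcal G(K)$. Inequality (4.4) holds for any graph with positive weights, provided that $G-F$ turns out to be bipartite. On an arbitrary such graph, therefore, the algorithm either returns a maximum weight cut or fails in step (4.3), and failure proves that $G\notin\mathcal G(K)$. Success does not prove membership; to decide that, one can add the $O(n^{2K+3})$ test of [11], as is done in [7].

Nor does $K$ have to be known. We may try $K=1,2,\dots$ until step (4.3) succeeds. The time bounds form a geometric series, so the bound of Theorem (4.5) holds with the least $K\ge1$ for which $G\in\mathcal G(K)$.

Finally, the constant in Lemma (2.1) is best possible. A cycle of length $4K$ with a chord between two opposite nodes has exactly two odd cycles. Both have length $2K+1$, and both share edges with the long cycle.
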